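# Sequential Sparse Regression: Concave Penalties and Minimax Regret under the Restricted Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed sample size, convex and concave penalties have the same worst-case rate in sparse regression. We show that they separate when errors are added over the sample sizes from $n_0$ to $T$. Consider $s$ nonzero coefficients among $p\ge 12s$, with $L=\log(3p/s)$ and $sL$ large, under a restricted eigenvalue (RE) condition with a fixed constant. For Gaussian noise and $2n_0\le T\le e^{sL}$, sorted concave penalized least squares has cumulative prediction error of order at most $\sigma^2s\{L+\log(T/n_0)\}$, without any signal strength condition. This is the minimax rate. Every convex penalty incurs the product $\sigma^2sL\log(T/n_0)$ in the worst case, even if an oracle chooses its tuning parameter.

Our main result dispenses with the statistical model. For bounded covariates satisfying the RE condition on dyadic blocks of observations, a polynomial-time forecaster has regret of order $\sigma^2[n_0+s\{L+\log(T/n_0)\}]$ on every sequence of responses, after an initial sample of size $n_0\gtrsim sL$. Here $\sigma^2$ bounds the mean squared residual of the sparse competitor on each block. This regret is minimax optimal when $n_0\asymp sL$ and $T\ge n_0^2$. No upper sparse eigenvalue condition is used.

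## 1 Introduction

This paper has two aims. The first is to establish an advantage of concave penalized least squares estimation (PLSE) that holds in the worst case over all sparse coefficient vectors. The second is to show that the same mechanism yields optimal sequential prediction in polynomial time, with no assumption on the responses.

We start from the linear model
$$
y_t=x_t^\top\beta^*+\varepsilon_t,\qquad t=1,2,\ldots, \tag{1.1}
$$
where $x_t\in\mathbb R^p$, $\|\beta^*\|_0\le s$, and the $\varepsilon_t$ are independent $N(0,\sigma^2)$. Put $L=\log(3p/s)$. With $n$ observations and an RE condition [5], the minimax prediction rate is $\sigma^2sL/n$. The Slope, which is convex, attains it without knowing $s$ [3, 6, 23].

Concave penalties [14, 25] remove the bias that the Lasso and the Slope place on large coefficients. Feng and Zhang [15] combined them with sorting. Under an RE condition alone, they obtained the rate $\sigma^2(s+s_1L)/n$, where $s_1$ counts the small nonzero coefficients. Ndaoud [20] obtained sharp results of this kind under restricted isometry. These gains disappear when $s_1\asymp s$, and the lack of uniformity is a standard objection to the oracle property [19]. One may therefore ask whether concavity helps a statistician who will not assume that the signals are strong.

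We answer this question for data that accumulate. A coefficient is hard to estimate only while it is near the threshold $\sigma\sqrt{L/n}$. That threshold moves with $n$, whereas $\beta^*$ does not. We prove that sorted concave PLSE pays the factor $L$ once for each coefficient, while a convex penalty can be made to pay it again at each doubling of $n$. Under the conditions of Section 2, with a fixed RE constant, the worst-case cumulative errors over $n_0\le n\le T$ are of the orders
$$
\sigma^2s\{L+\log(T/n_0)\}\qquad\text{and}\qquad \sigma^2sL\log(T/n_0) \tag{1.2}
$$
for sorted concave PLSE and for the best convex penalty, respectively. No estimator improves on the first.

The closest earlier lower bounds concern a fixed sample size. Bellec [2] studied the large signal bias of the Lasso and other convex estimators, and Celentano and Montanari [9] studied convex penalties in a proportional Gaussian regime. Our bound covers every RE design and any data-driven choice among exponentially many convex penalties.

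Without a model, the counterpart of cumulative error is the regret
$$
\operatorname{Reg}(\beta)=\sum_{t=n_0+1}^T\big\{(y_t-\hat y_t)^2-(y_t-x_t^\top\beta)^2\big\}, \tag{1.3}
$$
where the forecast $\hat y_t$ is issued before $y_t$ is seen. Additive bounds like the first one in (1.2) are familiar for Bayes mixtures [11]. Gerchinovitz [17] proved sparsity regret bounds of this form for arbitrary sequences by exponential weighting, for which no polynomial-time implementation is known.

Efficient methods have given weaker guarantees. For independent observations, the cumulative bounds in [16, 22] contain the product $s\log p\log T$. The recent analysis of online hard thresholding in [24] assumes stochastic data and two-sided sparse eigenvalue bounds. Kale et al. [18] allow arbitrary responses under restricted isometry, in a harder setting with limited access to the covariates, and their regret is then polynomial in $T$.

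Our main result, Theorem 4, gives the additive bound for every real response sequence. It assumes bounded covariates and the RE condition on dyadic blocks. The forecaster uses $O(p)$ operations per observation and solves one convex program per block. To our knowledge, no polynomial-time method was known to have regret $s\,\mathrm{polylog}(pT)$ in this setting. Some design condition appears necessary for efficient prediction, in view of the evidence in [8].

Section 2 treats the linear model, and Section 3 treats arbitrary responses. Proofs are collected in the Appendix.

**Notation:** We write $[n]=\{1,\ldots,n\}$. For a vector $u$, $u_j^\#$ is the $j$-th largest of $|u_1|,\ldots,|u_p|$, and $u_A$ is $u$ with the entries outside $A$ set to zero. For a finite set $B$ of time points, $\|u\|_B^2=|B|^{-1}\sum_{t\in B}(x_t^\top u)^2$. At a given sample size $n$, $X$, $y$ and $\varepsilon$ collect the first $n$ observations. Throughout, $1\le s\le p$, so that $L>1$. The letters $c$ and $C$ denote positive absolute constants.

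## 2 Cumulative error in the linear model

### 2.1 The restricted eigenvalue condition

Let $w_j=\sqrt{\log(3p/j)}$ and $\|u\|_\#=\sum_jw_ju_j^\#$. For $0<\kappa\le1$, we say that $B$ satisfies $\mathrm{RE}(s,\kappa)$ if
$$
\|u\|_B^2\ge\kappa\|u\|_2^2\quad\text{whenever}\quad\|u\|_\#\le30\sqrt{sL}\,\|u\|_2. \tag{2.1}
$$
Up to constants, this is the sorted RE condition of [3, 15]. Since $\sum_{j\le s}w_j^2\le2sL$, we have $\|u\|_\#\le\sqrt{2sL}\|u\|_2+\sqrt L\|u\|_1$. Hence the cone in (2.1) contains
$$
\{u:\|u\|_1\le3\sqrt s\|u\|_2\}, \tag{2.2}
$$
and in particular all $2s$-sparse vectors. A matrix of independent random signs with $n\ge CsL$ rows satisfies $\mathrm{RE}(s,1/2)$ with probability at least $1-3e^{-cn}$ [3, Section 8].

In this section the design is deterministic, and for all $n_0\le n\le T$ we assume
$$
[n]\text{ satisfies }\mathrm{RE}(s,\kappa),\qquad \max_j\sum_{t\le n}x_{tj}^2\le n. \tag{2.3}
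$$
For estimators $\hat\beta_n$ based on the first $n$ observations, the cumulative prediction error is
$$
\mathcal E=\sum_{n=n_0}^T\|\hat\beta_n-\beta^*\|_{[n]}^2 .
$$

### 2.2 Sorted concave PLSE

At sample size $n$, let $\lambda_j=4\sigma w_j/\sqrt n$. The sorted minimax concave penalty with concavity $\kappa/2$ is
$$
\rho_\#(b)=\sum_{j=1}^p\rho(b_j^\#;\lambda_j),\qquad \rho(t;\lambda)=\int_0^{|t|}(\lambda-\kappa x/2)_+\,dx .
$$
Let $b^{(0)}$ be a Slope estimator, that is, a minimizer of $\|y-Xb\|_2^2/(2n)+\sum_j\lambda_jb_j^\#$. We apply the local convex approximation (LCA) of [15]:
$$
b^{(i+1)}\in\mathop{\rm arg\,min}_b\Big\{\frac{\|y-Xb\|_2^2}{2n}+\rho_\#(b)+\frac\kappa4\|b-b^{(i)}\|_2^2\Big\}. \tag{2.4}
$$
Each step is a convex program. We take $\hat\beta_n=b^{(i)}$ for any $i\ge\log\log(3p)$. This estimator uses $\sigma$ and $\kappa$, but not $s$.

**Theorem 1.** *Suppose (1.1) and (2.3) hold. For every $\beta^*$ with $\|\beta^*\|_0\le s$, there is an event $\Omega$ with $\mathbb P(\Omega)\ge1-Te^{-2sL}$ such that the above estimators satisfy*
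$$
\mathbb E\Big[I_\Omega\Big(\mathcal E+\kappa\sum_{n=n_0}^T\|\hat\beta_n-\beta^*\|_2^2\Big)\Big]\le\frac{C\sigma^2s}{\kappa}\big\{L+\log(T/n_0)\big\}.
$$

Summing the bound of [15] does not give Theorem 1, because a very small coefficient is counted in $s_1$ at every sample size. We need a bound that charges such a coefficient in proportion to its size. Define
$$
W_n=\lambda_s\sum_{j=1}^p|\beta_j^*|\,I\{|\beta_j^*|<2\lambda_s/\kappa\},\qquad\lambda_s=4\sigma\sqrt{L/n}.
$$

**Proposition 1.** *Suppose (1.1) holds, and (2.3) holds at a given $n$. There is a random variable $\zeta_n\ge0$ with $\mathbb P(\zeta_n>x)\le e^{-x^2/2}$ such that, whenever $\zeta_n^2\le4sL$,*
$$
\|\hat\beta_n-\beta^*\|_{[n]}^2+\kappa\|\hat\beta_n-\beta^*\|_2^2\le C\Big\{\frac{\sigma^2(s+\zeta_n^2)}{\kappa n}+W_n\Big\}.
$$

A nonzero $\beta_j^*$ contributes to $W_n$ only if $\sqrt n<8\sigma\sqrt L/(\kappa|\beta_j^*|)$. Since $\sum_{n\le x}n^{-1/2}\le2\sqrt x$,
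$$
\sum_{n=1}^\infty W_n\le64\sigma^2sL/\kappa. \tag{2.5}
$$
The sizes of the coefficients cancel in (2.5). This is why no signal strength condition is needed.

### 2.3 Lower bounds

For fixed $\kappa$, the rate in Theorem 1 cannot be improved.

**Theorem 2.** *Suppose (1.1) and (2.3) hold with $p\ge12s$, $sL\ge45$ and $T\ge2n_0$. For any sequence of estimators, there is an $s$-sparse $\beta^*$ such that, with probability at least $3/4$,*
$$
\mathcal E\ge c\,\sigma^2s\{\kappa L+\log(T/n_0)\}.
$$

Now let $P:\mathbb R^p\to(-\infty,\infty]$ be convex. Define the *path* of $P$ as the set of all $\hat b$ with $P(\hat b)<\infty$ that minimize $\|y-Xb\|_2$ over $\{b:P(b)\le P(\hat b)\}$. The path contains the penalized, constrained and square-root versions of the estimator at every value of the tuning parameter.

**Theorem 3.** *Suppose (1.1) and (2.3) hold with $p\ge12s$ and $n_0\ge sL$. For each $n$, let $P_{n,1},\ldots,P_{n,N}$ be convex penalties, which may depend on the design but not on the responses. Suppose $\log(50N)\le c\kappa sL$. Then for every $\alpha\ge\sigma$ there is an $s$-sparse $\beta^*$ with $\|\beta^*\|_2=\alpha$ such that, with probability at least $3/4$,*
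$$
\mathcal E\ge(c/2)\,\kappa\sigma^2sL\log(T/n_0)
$$
*simultaneously for all choices of $\hat\beta_n$ from the paths of $P_{n,1},\ldots,P_{n,N}$.*

The choice within the paths may use the responses and even $\beta^*$, so cross-validation and Lepski's method are covered. The restriction on $N$ is of the right order for fixed $\kappa$. Indeed, a family of $\binom ps\le e^{sL}$ subspace constraints contains the oracle least squares estimator. Reweighted and refitted estimators escape the theorem because they select from families of that size.

For fixed $\kappa$, Theorems 1–3 and the usual Slope bound establish (1.2). The ratio of the two rates is of order $\min\{L,\log(T/n_0)\}$. We do not claim that the dependence on $\kappa$ is sharp.

## 3 Arbitrary responses

### 3.1 The forecaster

We now let the $y_t$ be arbitrary real numbers and assume $\|x_t\|_\infty\le1$. Both may depend on earlier forecasts. For an even integer $n_0$, define the dyadic blocks
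$$
B_k=\{t:2^{k-1}n_0<t\le2^kn_0\},\qquad m_k=|B_k|=2^{k-1}n_0,\qquad k\ge0 .
$$
Let $M=2^{12}$. The constants are chosen for a short proof and are not meant for practical use.

---

**Algorithm 1**

**Input:** $s$, $\kappa$, and an even $n_0\ge48MsL/\kappa$. Put $v_t=y_t$ for $t\in B_0$.

**For** $k=1,2,\ldots$:

1. *Refit.* Compute
$$
\tilde b\in\mathop{\rm arg\,min}_b\Big\{\Big(\frac1{m_{k-1}}\sum_{t\in B_{k-1}}(v_t-x_t^\top b)^2\Big)^{1/2}+\frac12\sqrt{\kappa/s}\,\|b\|_1\Big\}.
$$
Let $A$ index the $s$ largest values of $|\tilde b_j|$.

2. *Restart.* Set $a=\tilde b_A$, $\gamma=0$, $\theta=0\in\mathbb R^p$, $V=0$ and $\eta=M/(\kappa m_k)$.

3. *Forecast and update.* For each $t\in B_k$ in turn, put
$$
\tau=\sqrt{L/V},\qquad d_j=\frac{\sinh(\tau\theta_j)}{\sum_{i=1}^p\cosh(\tau\theta_i)},
$$
with $d=0$ if $V=0$. Forecast $\hat y_t=x_t^\top(a+\gamma d)$ and store $v_t=\hat y_t$. After observing $r_t=y_t-\hat y_t$, update
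$$
a\leftarrow a+\eta r_t(x_t)_A,\quad \gamma\leftarrow\gamma+\eta s\,r_t\,x_t^\top d,\quad\theta\leftarrow\theta+r_tx_t,\quad V\leftarrow V+r_t^2 .
$$

---

Two features of the algorithm drive the analysis.

First, the refit uses the algorithm's own forecasts in place of the responses. The reason is the identity
$$
(y_t-\hat y_t)^2-(y_t-x_t^\top\beta)^2=2r_t(x_t^\top\beta-\hat y_t)-(x_t^\top\beta-\hat y_t)^2. \tag{3.1}
$$
If the forecasts on one block are close to those of $\beta$, the next block starts close to $\beta$. If they are far, the last term of (3.1) has already paid for the poor start.

Second, the variables in $A$ are updated without shrinkage, so that only coefficients outside $A$ incur the factor $L$. This plays the role of the flat part of a concave penalty and leads to a sum like (2.5).

Several components are standard. The refit is a square-root Lasso [4]. Restarts appear in [1, 16] for independent data, and a Lasso is fitted to predicted values in [21] for a different purpose. The split into a magnitude $\gamma$ and a direction $d$ is from [12]. The direction is computed by exponential weights with an adaptive rate, as in [13].

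### 3.2 Regret bounds

For $T>n_0$, let $K=\lceil\log_2(T/n_0)\rceil$, so that $T\in B_K$. Define
$$
\mathrm{RSS}_k(\beta)=\sum_{t\in B_k,\,t\le T}(y_t-x_t^\top\beta)^2,\qquad\sigma^2(\beta)=\max_{1\le k\le K}\frac{\mathrm{RSS}_k(\beta)}{m_k}.
$$

**Theorem 4.** *Suppose $\|x_t\|_\infty\le1$ for all $t$, and $B_0,\ldots,B_{K-1}$ satisfy $\mathrm{RE}(s,\kappa)$. Then for every real sequence $y_1,\ldots,y_T$ and every $\beta$ with $\|\beta\|_0\le s$, Algorithm 1 satisfies*
$$
\operatorname{Reg}(\beta)\le\frac12\mathrm{RSS}_0(\beta)+\frac{C\sigma^2(\beta)\,s}{\kappa}\big\{L+\log(T/n_0)\big\}. \tag{3.2}
$$

Inequality (3.2) is deterministic. It needs no bound on $y_t$ or $\beta$, and the algorithm knows neither $T$ nor $\sigma^2(\beta)$. It therefore applies under misspecification and with dependent or heavy-tailed errors. The proof uses the RE condition only on the smaller cone (2.2). On the other hand, the condition is imposed on each block, whereas (2.3) concerns only the accumulated sample.

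For bounded responses, the initial sample and the knowledge of $s$ and $\kappa$ can be dispensed with.

**Corollary 1.** *Given $Y$, $p$ and $T$, there is a polynomial-time forecaster with the following property. Suppose $|y_t|\le Y$ and $\|x_t\|_\infty\le1$. Suppose also that $\{t:n/2<t\le n\}$ satisfies $\mathrm{RE}(s,\kappa)$ for every power of two $n$ with $n_*\le n\le T$, where $s$, $\kappa$ and $n_*$ are unknown. Then*
$$
\sum_{t=1}^T(y_t-\hat y_t)^2-\inf_{\|\beta\|_0\le s}\sum_{t=1}^T(y_t-x_t^\top\beta)^2\le CY^2\Big\{n_*+\frac s\kappa\log\frac{3pT}s\Big\}.
$$

### 3.3 Optimality

The lower bounds of Section 2 concern in-sample error. The next theorem transfers them to regret on a single random design.

**Theorem 5.** *Let $p\ge12s$ and $sL\ge45$. There are an even $n_0$ with $192MsL\le n_0\le CsL$, and a random sequence $x_t\in\{-1,1\}^p$, such that every $B_k$ always satisfies $\mathrm{RE}(s,1/4)$. In model (1.1), with noise independent of this design, the following hold for all $T\ge n_0^2$.*

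*(i) Every forecaster satisfies*
$$
\sup_{\|\beta^*\|_0\le s}\mathbb E\operatorname{Reg}(\beta^*)\ge c\sigma^2s(L+\log T).
$$

*(ii) Suppose $\hat y_{n+1}=x_{n+1}^\top\hat\beta_n$, where $\hat\beta_n$ is computed from the first $n$ observations and lies on the path of one of $N$ convex penalties determined by $x_1,\ldots,x_n$. If $\log(50N)\le csL$, then*
$$
\sup_{\|\beta^*\|_0\le s}\mathbb E\operatorname{Reg}(\beta^*)\ge c\sigma^2sL\log T .
$$

In this model $\mathbb E\,\mathrm{RSS}_0(\beta^*)=\sigma^2n_0/2$, and $\mathbb E\,\sigma^2(\beta^*)\le\sigma^2(1+\sum_k\sqrt{2/m_k})\le C\sigma^2$. Theorem 4 therefore gives $\mathbb E\operatorname{Reg}(\beta^*)\le C\sigma^2s(L+\log T)$. For these values of $\kappa$, $n_0$ and $T$, no forecaster improves (3.2) by more than a constant factor, whatever its running time.

## Appendix

We first prove Proposition 1 and Theorem 1. Two lemmas at a fixed sample size then give Theorems 2 and 3. Two further lemmas give Theorem 4, and we finish with Corollary 1 and Theorem 5. Gaussian concentration and Sudakov's minoration are used in the standard forms found in [7].

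**Proof of Proposition 1.** Fix $S\supseteq\operatorname{supp}(\beta^*)$ with $|S|=s$. Write $\lambda=\lambda_s$, $W=W_n$, $\Lambda(u)=\sum_j\lambda_ju_j^\#$ and $z=X^\top\varepsilon/n$.

*Step 1: the noise.* We use the median argument of [3]. Let $\Pi$ be the projection onto the span of the columns in $S$, and let $z'=X^\top(I-\Pi)\varepsilon/n$. Then $z'_S=0$, and each $z_j'$ is centered Gaussian with variance at most $\sigma^2/n$. Let $\mathcal K$ be the closed set of noise vectors for which
$$
\sum_j\exp\{n(z_j')^2/(4\sigma^2)\}\le3p,\qquad\|\Pi\varepsilon\|_2\le6\sigma\sqrt s .
$$
Markov's inequality gives $\mathbb P(\mathcal K)\ge1-\sqrt2/3-1/36>1/2$. On $\mathcal K$ we have $(z')_j^\#\le\lambda_j/2$ for all $j$.

Put $\zeta_n=\operatorname{dist}(\varepsilon,\mathcal K)/\sigma$. Gaussian concentration gives the stated tail bound. Comparing $\varepsilon$ with a nearest point of $\mathcal K$ yields, for all $u$,
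$$
z^\top u\le\tfrac12\Lambda(u_{S^c})+\nu\|u\|_{[n]},\qquad\nu=\sigma(6\sqrt s+\zeta_n)/\sqrt n. \tag{A.1}
$$

*Step 2: a basic inequality.* By Proposition 2 of [15] and its proof, $\rho_\#(b)+\kappa\|b\|_2^2/4$ is convex, and $\rho_\#(b)$ is the maximum of $\sum_j\rho(b_j;\lambda_{\pi(j)})$ over permutations $\pi$. Let $h=b^{(i+1)}-\beta^*$ and $h'=b^{(i)}-\beta^*$. First-order optimality in (2.4) gives
$$
\|h\|_{[n]}^2\le z^\top h+\Big\{\rho_\#(\beta^*)-\rho_\#(\beta^*+h)-\frac\kappa4\|h\|_2^2\Big\}+\frac\kappa2h^\top h'.
$$
Choose $\pi$ to rank $S$ first, by decreasing $|\beta_j^*|$, and then $S^c$, by decreasing $|h_j|$. This $\pi$ attains the maximum for $\beta^*$ and gives a lower bound for $\rho_\#(\beta^*+h)$. We use three facts.

- For $j\notin S$, $\rho(h_j;\lambda_{\pi(j)})+\kappa h_j^2/4\ge\lambda_{\pi(j)}|h_j|$.
- For $j\in S$, the function $\rho(\cdot;\lambda_{\pi(j)})-\rho(\cdot;\lambda)$ is $(\lambda_{\pi(j)}-\lambda)$-Lipschitz.
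- The difference $\rho(\beta_j^*;\lambda)-\rho(\beta_j^*+h_j;\lambda)-\kappa h_j^2/4$ is at most $\lambda|\beta_j^*|$. It is at most zero if $|\beta_j^*|\ge2\lambda/\kappa$, because it is concave in $h_j$ and then has value and derivative zero at $h_j=0$.

By these facts and the Cauchy–Schwarz inequality, the term in braces is at most $W+D\|h\|_2-\Lambda(h_{S^c})$, where
$$
D^2=\sum_{j\le s}(\lambda_j-\lambda_s)^2+\sum_{j\le p-s}(\lambda_j-\lambda_{s+j})^2 .
$$
For $j\le j'$ we have $w_j-w_{j'}\le\frac12\log(j'/j)$. Also $\int_0^1\log^2x\,dx=2$ and $\int_0^\infty\log^2(1+1/x)\,dx=\pi^2/3$. Hence $D\le5\sigma\sqrt{s/n}$. Combining with (A.1),
$$
\|h\|_{[n]}^2+\tfrac12\Lambda(h_{S^c})\le\nu\|h\|_{[n]}+W+\omega\|h\|_2, \tag{A.2}
$$
with $\omega=D+\kappa\|h'\|_2/2$.

For the Slope, the same choice of permutation gives
$$
\Lambda(\beta^*)-\Lambda(\beta^*+h)\le(D+\lambda\sqrt s)\|h\|_2-\Lambda(h_{S^c}).
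$$
So (A.2) also holds for $h=b^{(0)}-\beta^*$, with $\omega=D+\lambda\sqrt s$.

*Step 3: solving the inequality.* Assume $\zeta_n^2\le4sL$. Then
$$
\nu\le2\lambda\sqrt s,\qquad D\le\tfrac54\lambda\sqrt s,\qquad\sqrt{\kappa W}\le\sqrt2\,\lambda\sqrt s. \tag{A.3}
$$
Let $F(h)=\max\{\|h\|_{[n]},\sqrt\kappa\|h\|_2\}$. We claim that (A.2) with $\omega\le7\lambda\sqrt s$ implies
$$
F(h)\le\nu+\sqrt W+\omega/\sqrt\kappa. \tag{A.4}
$$
If $\Lambda(h_{S^c})\le28\lambda\sqrt s\|h\|_2$, then $\|h\|_\#\le(28+\sqrt2)\sqrt{sL}\|h\|_2$. By (2.1), $F(h)=\|h\|_{[n]}$, and (A.4) follows from (A.2).

Otherwise, (A.2) gives
$$
\|h\|_{[n]}^2+7\lambda\sqrt s\|h\|_2\le\nu\|h\|_{[n]}+W .
$$
Thus $\|h\|_{[n]}\le\nu+\sqrt W$ and $7\lambda\sqrt s\|h\|_2\le W+\nu^2/4$. By (A.3), the latter implies $\sqrt\kappa\|h\|_2\le\nu+\sqrt W$. This proves the claim.

*Step 4: iteration.* Put $Q=\nu+\sqrt W+D/\sqrt\kappa$, so that $\sqrt\kappa\,Q\le5\lambda\sqrt s$. We show by induction that
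$$
F(b^{(i)}-\beta^*)\le2Q+2^{-i}\lambda\sqrt{s/\kappa}.
$$
For $i=0$ this follows from (A.4). If it holds at $i$, then the next step has $\omega\le(5/4+11/2)\lambda\sqrt s\le7\lambda\sqrt s$. So (A.4) gives $F(b^{(i+1)}-\beta^*)\le Q+F(b^{(i)}-\beta^*)/2$, which completes the induction. For $i\ge\log\log(3p)$ we have $2^{-i}\lambda\le4\sigma/\sqrt n$, and the proposition follows. $\square$

**Proof of Theorem 1.** Let $\Omega=\{\zeta_n^2\le4sL\text{ for all }n_0\le n\le T\}$. The union bound gives its probability. Sum the bounds of Proposition 1 over $n$, and use (2.5) and $\mathbb E\zeta_n^2\le2$. $\square$

For the lower bounds, let $\mu_\alpha$ be the uniform distribution on
$$
\mathcal B_\alpha=\{b\in\{0,\pm\alpha/\sqrt s\}^p:\|b\|_0=s\}.
$$
Under (2.3), the signs being independent, $\int\|b\|_{[n]}^2\,d\mu_\alpha\le\alpha^2$. Two members of $\mathcal B_\alpha$ within distance $\alpha$ agree in at least $s/2$ nonzero entries. Therefore, for $p\ge12s$ and $b\in\mathcal B_\alpha$,
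$$
\mu_\alpha\{b':\|b'-b\|_2\le\alpha\}\le2^s\Big(\frac s{2p}\Big)^{s/2}\le e^{-sL/4}. \tag{A.5}
$$

**Lemma 1.** *Suppose (2.3) holds at $n$, with $p\ge12s$ and $sL\ge45$. Let $\hat\beta$ be any estimator.*

*(a) If $n_1\le n\le2n_1$ and $\beta^*\sim\mu_\alpha$ with $\alpha^2=\sigma^2sL/(64n_1)$, then*
$$
\mathbb P\{\|\hat\beta-\beta^*\|_{[n]}^2\le\kappa\sigma^2sL/(256n)\}\le1/8 .
$$

*(b) If the first $s$ entries of $\beta^*$ are independent $N(0,\sigma^2/\kappa)$ and the rest are zero, then*
$$
\mathbb P\{\|\hat\beta-\beta^*\|_{[n]}^2\le\sigma^2s/(400n)\}\le1/8 .
$$

**Proof.** (a) By the RE condition and (A.5), every $\|\cdot\|_{[n]}$-ball of radius $\sqrt\kappa\,\alpha/2$ has prior mass at most $e^{-sL/4}$. The mutual information between $\beta^*$ and $y$ is at most $n\alpha^2/(2\sigma^2)\le sL/64$. By Fano's inequality, $\hat\beta$ is within this radius of $\beta^*$ with probability at most $(sL/64+\log2)/(sL/4)\le1/8$.

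(b) The posterior law of $X\beta^*/\sqrt n$ is Gaussian, and its covariance has $s$ eigenvalues of size at least $\sigma^2/(2n)$. By Anderson's inequality, the probability is at most $\mathbb P(\chi_s^2\le s/200)\le(e/200)^{s/2}\le1/8$. $\square$

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose (2.3) holds at $n\ge sL$, with $p\ge12s$. Let $\beta^*\sim\mu_\alpha$ with $\alpha\ge\sigma$, and put $\delta^2=c_0\kappa\sigma^2sL/n$. Consider $N$ fixed convex penalties with $\log(50N)\le c_0\kappa sL$. With probability at least $7/8$, none of their paths contains a point $\hat b$ with $\|\hat b-\beta^*\|_{[n]}\le\delta$.*

**Proof.** Take $c_0\le1/16$, so that $\delta\le\sigma\le\alpha$. Let $\mathcal G=\{b\in\mathcal B_\alpha:\|b\|_{[n]}\le5\alpha\}$. By Markov's inequality, the event
$$
\beta^*\in\mathcal G,\qquad\|\varepsilon\|_2\le5\sigma\sqrt n \tag{A.6}
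$$
has probability at least $23/25$.

Fix one penalty $P$. For $b\in\mathcal G$, define
$$
J(b)=\{x\in\mathbb R:\ P(v)\le x\text{ for some }v\text{ with }\|v-b\|_{[n]}\le\delta\}.
$$
Each $J(b)$ is empty, an upper half-line, or $\mathbb R$, so these sets are totally ordered by inclusion. List $\mathcal G$ so that $J(b)$ decreases along the list. Let $\mathcal G(b)$ be the initial segment ending at $b$.

Call $b$ exceptional if $\mu_\alpha(\mathcal G(b))<e^{-sL/8}$. The exceptional points form an initial segment, so their total mass is less than $e^{-sL/8}$.

Condition on a nonexceptional $\beta^*\in\mathcal G$. Let $\mathcal N$ be a maximal subset of $\mathcal G(\beta^*)$ with pairwise Euclidean distances greater than $\alpha$. By (A.5), $|\mathcal N|\ge e^{sL/8}$. The set $\mathcal N$ does not depend on $\varepsilon$. Put
$$
Z=\max_{b\in\mathcal N}\varepsilon^\top X(b-\beta^*)/n .
$$

Suppose (A.6) holds and the path of $P$ contains a point $\hat b$ with $\|\hat b-\beta^*\|_{[n]}\le\delta$. For each $b\in\mathcal N$ we have $P(\hat b)\in J(\beta^*)\subseteq J(b)$. Hence some $v$ satisfies $\|v-b\|_{[n]}\le\delta$ and $P(v)\le P(\hat b)$. Since $\hat b$ minimizes the residual norm over a convex set containing $v$,
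$$
\{\varepsilon-X(\hat b-\beta^*)\}^\top X(v-\hat b)\le0 .
$$
The vectors $v-\hat b$ and $b-\beta^*$ differ by at most $2\delta$ in $\|\cdot\|_{[n]}$, and $\|b-\beta^*\|_{[n]}\le10\alpha$. Therefore
$$
Z\le5\sigma\cdot2\delta+\delta(10\alpha+2\delta)\le22\alpha\delta .
$$

We now show that this is unlikely. The points of $\mathcal N$ are $\sqrt\kappa\,\alpha$-separated in $\|\cdot\|_{[n]}$. For small enough $c_0$, Sudakov's minoration gives
$$
\mathbb EZ\ge c\,\sigma\alpha\sqrt{\kappa sL/n}\ge44\alpha\delta .
$$
Moreover, $Z$ is $10\alpha/\sqrt n$-Lipschitz in $\varepsilon$. Gaussian concentration yields
$$
\mathbb P(Z\le22\alpha\delta)\le\exp\Big(-\frac{484\,n\delta^2}{200\,\sigma^2}\Big)\le e^{-2c_0\kappa sL}.
$$
A union bound over the penalties bounds the total failure probability by
$$
2/25+N\big(e^{-sL/8}+e^{-2c_0\kappa sL}\big)\le3/25<1/8. \qquad\square
$$

**Proof of Theorems 2 and 3.** Suppose that events $H_n$, for $n$ in a finite set, each have probability at least $7/8$. Markov's inequality applied to their complements gives
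$$
\mathbb P\Big\{\sum_nI_{H_n}/n\ge\tfrac12\sum_n1/n\Big\}\ge3/4 .
$$
When this holds under a prior, it also holds for some fixed $\beta^*$ in its support.

Apply this to the events of Lemma 2 over $n_0\le n\le T$ to obtain Theorem 3. For Theorem 2, apply it to Lemma 1(a) over $n_0\le n\le2n_0$, and to Lemma 1(b) over $n_0\le n\le T$. The larger of the two bounds is at least half their sum. $\square$

The next two lemmas concern a single block $B_k$ with $1\le k\le K$, and a fixed $\beta$ with $\|\beta\|_0\le s$. Sums over $B_K$ stop at $T$. With $\tilde b$ and $A$ from the refit for block $k$, put
$$
u=\beta-\tilde b_A,\qquad g=\beta_{A^c}=u_{A^c}.
$$
For $k\ge0$, let $E_k=\sum_{t\in B_k}(v_t-x_t^\top\beta)^2$. In particular, $E_0=\mathrm{RSS}_0(\beta)$.

**Lemma 3.** *If $B_{k-1}$ satisfies $\mathrm{RE}(s,\kappa)$, then $\kappa m_k\|u\|_2^2\le128E_{k-1}$.*

**Proof.** Let $h=\tilde b-\beta$, $S=\operatorname{supp}(\beta)$ and $e=(E_{k-1}/m_{k-1})^{1/2}$. Comparing the objective at $\tilde b$ and at $\beta$, and using the triangle inequality, gives
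$$
\|h\|_{B_{k-1}}+\tfrac12\sqrt{\kappa/s}\,\big(\|h\|_1-2\|h_S\|_1\big)\le2e .
$$
We claim that the left side is at least $\sqrt\kappa\|h\|_2/2$. If $h$ lies in the cone (2.2), the first term is at least $\sqrt\kappa\|h\|_2$ and the second is at least $-\sqrt\kappa\|h\|_2/2$. Otherwise, the second term alone is at least $\sqrt\kappa\|h\|_2/2$. Thus $\sqrt\kappa\|h\|_2\le4e$.

Since $\tilde b_A$ is a nearest $s$-sparse vector to $\tilde b$, we have $\|u\|_2\le2\|h\|_2$. The lemma follows from $m_k=2m_{k-1}$. $\square$

**Lemma 4.** *Suppose $\|x_t\|_\infty\le1$. With $V=\sum_{t\in B_k}r_t^2$,*
$$
R_k:=\sum_{t\in B_k}r_t(x_t^\top\beta-\hat y_t)\le\frac{\|u\|_2^2}\eta+\frac32\eta sV+6\sqrt{LV}\,\|g\|_1 .
$$

**Proof.** We may assume $V>0$. Let $a_t,\gamma_t,d_t$ be the values used to forecast $y_t$. Then
$$
R_k=\sum_tr_tx_t^\top(\beta_A-a_t)+\sum_tr_tx_t^\top d_t\,(\|g\|_1-\gamma_t)+\sum_tr_tx_t^\top(g-\|g\|_1d_t). \tag{A.7}
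$$
For any recursion $f_{t+1}=f_t+\eta'q_t$ and any $f$, telescoping $\|f_t-f\|_2^2$ gives
$$
\sum_tq_t^\top(f-f_t)\le\frac{\|f-f_{\rm initial}\|_2^2}{2\eta'}+\frac{\eta'}2\sum_t\|q_t\|_2^2 .
$$
Apply this to $a_t$ with $\eta'=\eta$, and to $\gamma_t$ with $\eta'=\eta s$. We have $\|(x_t)_A\|_2^2\le s$, $|x_t^\top d_t|\le1$ and $\|g\|_1^2\le s\|g\|_2^2$. So the first two sums in (A.7) total at most
$$
\|u\|_2^2/(2\eta)+\eta sV. \tag{A.8}
$$

For the third sum, assume $g\ne0$ and define
$$
\Phi_\tau(\theta)=\tau^{-1}\log\Big\{p^{-1}\sum_j\cosh(\tau\theta_j)\Big\},\qquad\Phi_\infty(\theta)=\|\theta\|_\infty .
$$
This function is nondecreasing in $\tau$ and 1-Lipschitz in $\|\cdot\|_\infty$. For finite $\tau$, its gradient is the vector $d$ of Algorithm 1.

Let $\theta_t$ and $V_t$ be the values after round $t$, with both equal to zero just before the block. Put $\tau_t=\sqrt{L/V_{t-1}}$, which is nonincreasing in $t$. Hoeffding's lemma and the Lipschitz property give, for $r_t\neq0$,
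$$
\Phi_{\tau_{t+1}}(\theta_t)-\Phi_{\tau_t}(\theta_{t-1})\le r_tx_t^\top d_t+\min\{\tau_tr_t^2/2,\ 2|r_t|\}.
$$
Rounds with $r_t=0$ change nothing. Next,
$$
\sqrt{V_t}-\sqrt{V_{t-1}}\ge\frac{r_t^2}{(1+\sqrt2)\max\{\sqrt{V_{t-1}},|r_t|\}},
$$
so the minimum above is at most $5\sqrt L(\sqrt{V_t}-\sqrt{V_{t-1}})$. Summing over the block, the final $\theta$ and $\tau=\sqrt{L/V}$ satisfy
$$
\Phi_\tau(\theta)\le\sum_tr_tx_t^\top d_t+5\sqrt{LV}.
$$

Let $\pi_j=|g_j|/\|g\|_1$. The variational formula for the logarithmic moment generating function gives
$$
g^\top\theta/\|g\|_1\le\Phi_\tau(\theta)+\tau^{-1}\sum_j\pi_j\log(2p\pi_j).
$$
By Jensen's inequality and $2\log x\le x$,
$$
\sum_j\pi_j\log(2p\pi_j)\le\log\frac{2p}s+2\log\frac{\sqrt s\|g\|_2}{\|g\|_1}\le L+\frac{\sqrt s\|g\|_2}{\|g\|_1}.
$$
Hence the third sum in (A.7) is at most $6\sqrt{LV}\|g\|_1+\sqrt{sV}\|g\|_2$. The last term is at most $\|u\|_2^2/(2\eta)+\eta sV/2$. Adding (A.8) proves the lemma. $\square$

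**Proof of Theorem 4.** Write $\sigma=\sigma(\beta)$. On block $k$, the triangle inequality gives $\sqrt V\le\sigma\sqrt{m_k}+\sqrt{E_k}$. We insert this into Lemma 4 and bound the resulting terms as follows:
$$
\begin{aligned}
\tfrac32\eta sV&\le3\eta s\sigma^2m_k+3\eta sE_k,\\
6\sqrt{LE_k}\,\|g\|_1&\le\|u\|_2^2/\eta+9\eta sLE_k,\\
6\sigma\sqrt{Lm_k}\,\|g\|_1&\le\|u\|_2^2/\eta+U_k,
\end{aligned}
$$
where
$$
U_k=6\sigma\sqrt L\sum_j\sqrt{m_k}\,|\beta_j|\;I\big\{\sqrt{m_k}\,|\beta_j|<6M\sigma\sqrt L/\kappa\big\}.
$$
The third inequality holds coordinate by coordinate. Each $g_j$ equals $0$ or $\beta_j$, and $6\sigma\sqrt{Lm_k}|\beta_j|\le\beta_j^2/\eta$ whenever the indicator vanishes. Thus
$$
R_k\le\frac{3\|u\|_2^2}\eta+12\eta sLE_k+\frac{3M\sigma^2s}\kappa+U_k .
$$
By Lemma 3, the first term is at most $384E_{k-1}/M\le E_{k-1}/4$. Since $m_k\ge n_0\ge48MsL/\kappa$, the second is at most $E_k/4$. By (3.1), the regret on block $k$ is
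$$
2R_k-E_k\le\frac{E_{k-1}-E_k}2+\frac{6M\sigma^2s}\kappa+2U_k. \tag{A.9}
$$
The numbers $\sqrt{m_k}$ grow geometrically with ratio $\sqrt2$. Hence
$$
\sum_{k\ge1}U_k\le6\sigma\sqrt L\cdot s\cdot\frac{6M\sigma\sqrt L}{\kappa(1-2^{-1/2})}\le\frac{124M\sigma^2sL}\kappa .
$$
Summing (A.9) over $k$ gives
$$
\operatorname{Reg}(\beta)\le\tfrac12E_0+M\sigma^2s(6K+248L)/\kappa,
$$
which proves (3.2). $\square$

Exact refits are not needed. If the refit for block $k$ is solved to additive accuracy $\epsilon_k$, then $e$ becomes $e+\epsilon_k/2$ in Lemma 3. Since $768/M\le1/4$, the same proof gives (3.2) with the additional term $\sum_km_k\epsilon_k^2$.

**Proof of Corollary 1.** Run a copy of Algorithm 1 for every admissible input $(s,\kappa,n_0)$ in which $1/\kappa$ and $n_0<T$ are powers of two. Each copy reports zero up to time $n_0$. Afterwards it reports its forecast truncated to $[-Y,Y]$, which cannot increase its loss. Its internal updates are unchanged. Add the forecaster that always reports zero.

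There are at most $1+p(1+\log_2T)^2$ forecasters. Their exponentially weighted average with rate $1/(8Y^2)$ exceeds the loss of the best one by at most $8Y^2$ times the logarithm of this number [10, Section 3.3]. Since $\log(3p)\le sL$, this cost is within the stated bound. It remains to find one good forecaster for each $s$-sparse $\beta$.

Decrease $\kappa$ by at most a factor of two so that $1/\kappa$ is a power of two. Let $n_0$ be the least power of two that is at least $\max\{n_*,48MsL/\kappa\}$. If $n_0\ge T$, the zero forecaster loses at most $Y^2n_0$ and suffices.

Otherwise, let $k\le K$ be the last index with $\mathrm{RSS}_k(\beta)>4Y^2m_k$, and put $k=0$ if there is none. If $k=K$, the zero forecaster loses at most $2Y^2m_K$, which is less than the loss of $\beta$. If $k<K$, apply Theorem 4 to the copy with initial sample size $2^kn_0$. For this copy $\sigma^2(\beta)\le4Y^2$, so its regret over all $T$ rounds is at most
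$$
2Y^2m_k-\tfrac12\mathrm{RSS}_k(\beta)+CY^2(s/\kappa)(L+\log T).
$$
The first two terms have a negative sum if $k\ge1$, and a sum of at most $Y^2n_0$ if $k=0$. $\square$

**Proof of Theorem 5.** Let $q=\lceil C_1sL\rceil$ with $C_1\ge48M$ large. Fix a $q\times p$ sign matrix $X_0$ satisfying $\mathrm{RE}(s,1/2)$, and write $\|u\|_*^2=\|X_0u\|_2^2/q$. Put $n_0=4q$. At odd times, let $x_t$ run cyclically through the rows of $X_0$. At even times, let $x_t$ be an independent, uniformly chosen row.

The odd times alone give $\|u\|_{B_k}^2\ge\|u\|_*^2/2$ for all $k$. They also give $\|u\|_{[n]}^2\ge\|u\|_*^2/4$ for $n\ge2q$. Thus every block satisfies $\mathrm{RE}(s,1/4)$, and (2.3) holds with $\kappa=1/8$.

Let $n_1=\lceil6q\log(2q)\rceil$, so that $n_0\le n_1\le n_0^{3/2}$. For $n\ge n_1$, a given row appears at most $2n/q$ times at odd times up to $n$. By Chernoff's bound, it appears more than $n/q$ times at even times with probability at most $e^{-n/(6q)}\le1/(2q)$. Hence the event
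$$
G_n=\{\|u\|_{[n]}^2\le3\|u\|_*^2\text{ for all }u\}
$$
has probability at least $1/2$. It depends only on $x_1,\ldots,x_n$.

In model (1.1), $\mathbb E\operatorname{Reg}(\beta^*)=\sum_{t=n_0+1}^T\mathbb E(\hat y_t-x_t^\top\beta^*)^2$. Let $n\ge n_1$ be odd. Collect the forecasts for the $q$ possible values of $x_{n+1}$ into a vector, and write its projection onto the column space of $X_0$ as $X_0\hat\beta_n$. In part (ii), take $\hat\beta_n$ to be the given estimator. Since $x_{n+1}$ is uniform and independent of the past,
$$
\mathbb E(\hat y_{n+1}-x_{n+1}^\top\beta^*)^2\ge\mathbb E\|\hat\beta_n-\beta^*\|_*^2\ge\tfrac13\,\mathbb E\big[I_{G_n}\|\hat\beta_n-\beta^*\|_{[n]}^2\big].
$$

The priors in Lemmas 1 and 2 do not depend on the design, so both lemmas apply conditionally on $x_1,\ldots,x_n$. Under the respective priors, the right side is at least

- $c\sigma^2sL/n$ for $n_1\le n\le2n_1$, by Lemma 1(a);
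- $c\sigma^2s/n$ for all $n\ge n_1$, by Lemma 1(b);
- $c\sigma^2sL/n$ for all $n\ge n_1$ in the setting of part (ii), by Lemma 2 with $\alpha=\sigma$.

Sum these bounds over odd $n<T$. Since $T\ge n_0^2$, we have $2n_1<T$ and $\log(T/n_1)\ge\frac14\log T$. The first two bounds give (i), and the third gives (ii). $\square$
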